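# How accurately can the mean of a warping process be estimated when only its pointwise variance is specified?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le Méhauté, Coeurjolly and Descary study warping processes with a prescribed mean $\varphi$ and a pointwise variance tending to $\varphi(1-\varphi)/(1+\theta)$, and use one of them to build confidence bands for $\varphi$. We determine what these two moments alone allow, given $m$ independent curves, a known $\theta$ and a fixed confidence level above $1/2$. As $m$ and $\theta$ tend to infinity, at arbitrary relative speeds, the minimax sup-norm error for $\varphi$ is equivalent to
$$\frac12\sqrt{\frac{\theta^{1/(2\lceil m/2\rceil+1)}-1}{\theta}}.$$
The same formula gives the order for bounded $m$ and large $\theta$. As $\theta\to\infty$, the empirical mean is asymptotically minimax if $m\gg\theta/\log^3\theta$. If $m\ll\theta/\log^3\theta$, its worst-case error has order $(m^2\theta)^{-1/3}$, with a constant that we compute. Finally, we construct warping processes with exactly the prescribed variance for which the coverage of the bootstrap band, run with at least $\max(m,\theta)$ knots, tends to zero as $\theta\to\infty$.

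## 1. Introduction

Random time deformations describe phase variation in functional data and changes between quantile functions. They take values in
$$\Gamma=\{\gamma:[0,1]\to[0,1]\mid \gamma(0)=0,\ \gamma(1)=1,\ \gamma\text{ continuous and strictly increasing}\}.$$
Le Méhauté, Coeurjolly and Descary [7] ask two things of a simulated warping process: a prescribed pointwise mean (C1) and a controlled pointwise variance (C2). They study the algorithm of Bharath and Kurtek [2] and their own CDF Algorithm. For both, as the number $n$ of knots grows, the limiting moments are
$$\mathbb E[w(t)]=\varphi(t),\qquad \operatorname{Var}[w(t)]=\frac{\varphi(t)(1-\varphi(t))}{1+\theta},\qquad t\in[0,1].\tag{1}$$

They then estimate $\varphi$ by the empirical mean $\bar w$ of $m$ curves, fit $\theta$ from the empirical variance, and calibrate a band of constant width by simulation. Their temperature study has $m=25$ or $30$ and $\theta\approx350$. The data are assumed to follow the CDF Algorithm, although both estimators use only pointwise moments. The asymptotic study of the estimators is left open.

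We ask how much of this inference extends to all processes satisfying (1). Let $\mathcal M_\theta$ be the set of laws on $\Gamma$ that satisfy (1) for some $\varphi\in\Gamma$. Fix $\alpha\in(0,1/2)$. For an estimator $\hat\varphi$ based on i.i.d. curves $w_1,\dots,w_m$, set
$$R(\hat\varphi)=\inf\Big\{r>0:\ \sup_{P\in\mathcal M_\theta}P\big(\|\hat\varphi-\varphi\|_\infty>r\big)\le\alpha\Big\},\qquad R^*_{m,\theta}=\inf_{\hat\varphi}R(\hat\varphi).$$
Estimators may depend on $\theta$ and $\alpha$. Thus $R^*_{m,\theta}$ is the best fixed half-width of a band valid throughout $\mathcal M_\theta$.

Under the CDF Algorithm with $n\ge\max(m,\theta)$, the error of $\bar w$ is $O_P((m\theta)^{-1/2})$; see Appendix D. We show that no estimator has this accuracy on $\mathcal M_\theta$ as $\theta\to\infty$. There are three main results.

1. We find the order of $R^*_{m,\theta}$ for all $m$ and large $\theta$, and its exact constant when $\min(m,\theta)\to\infty$.
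2. We find the order of $R(\bar w)$ as $\theta\to\infty$, and its exact constant outside the window $m\asymp\theta/\log^3\theta$.
3. We show that the band of [7], with $n\ge\max(m,\theta)$, has worst-case coverage tending to zero on $\mathcal M_\theta$ as $\theta\to\infty$.

The closest result we know is finite-dimensional. Aden-Ali, Cherapanamjeri, Høgsgaard, Larsen and Zhivotovskiy [1, Theorem 4.1] consider $m$ vectors of $\mathbb R^d$ with identity covariance. Up to constants, the minimax $\ell_\infty$ error at a small level $\delta$ is $(d/\delta)^{1/(2\lceil m/2\rceil)}$ for $m\lesssim\log(d/\delta)$, and $\sqrt{\log(d/\delta)/m}$ otherwise. The two regimes and the role of parity therefore already appear there. In our problem the effective dimension has to be derived from monotonicity, the lower bounds must satisfy (1) exactly at every $t$, and we obtain exact constants.

Our scalar tools come from earlier work. Catoni [4] showed that M-estimators improve on the empirical mean under a variance bound. Van Parys and Zwart [11] obtained the optimal error exponent under such a bound, with a least favourable pair of two-point laws; see also Nishiyama [8] and Degenne and Mathieu [6]. We use that pair, and claim no novelty for Lemma A.1. For monotone processes, Clerico, Flynn and Rebeschini [5] construct variance-adaptive bands. For general classes of functions, Oliveira and Resende [9, Theorem 3.1] bound the error of trimmed means through the expected uniform error of the empirical mean. Our results show that this quantity can be much larger than $R^*_{m,\theta}$.

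Section 2 describes the estimators and the least favourable processes. Section 3 states the two theorems, Section 4 applies them to confidence bands, and Section 5 concludes. Proofs are given in Appendices A–D.

## 2. Estimators and least favourable warping processes

Throughout, we write
$$V=\frac1{1+\theta},\qquad \sigma=\frac{\sqrt V}2,\qquad L=\log\theta,\qquad S=\sigma\sqrt m,\qquad k=\lceil m/2\rceil.$$
Under (1), the process $X=w-\varphi$ is centred and $\mathbb E[X(t)^2]\le\sigma^2$. Its copies are $X_j=w_j-\varphi$.

### 2.1. Two pointwise M-estimators

Let $\chi$ be odd, nondecreasing and not identically zero. For $x\in\mathbb R^m$, let $T_\chi(x)$ be the midpoint of
$$\sup\Big\{a:\sum_j\chi(x_j-a)>0\Big\}\quad\text{and}\quad\inf\Big\{a:\sum_j\chi(x_j-a)<0\Big\}.$$
Set $\hat\varphi(t)=T_\chi(w_1(t),\dots,w_m(t))$. The map $T_\chi$ is odd, translation equivariant and nondecreasing in each argument. It is therefore 1-Lipschitz for the maximum norm, and $\hat\varphi\in\Gamma$. Moreover,
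$$\hat\varphi(t)-\varphi(t)>h\quad\Longrightarrow\quad\sum_j\chi(X_j(t)-h)\ge0,\tag{2}$$
and symmetrically for negative errors.

For $\rho\ge1$, define
$$\psi_\rho(y)=\operatorname{sign}(y)\,\log_+\frac{2\rho}{1+(\rho-|y|)_+^2}.$$
The function $\psi_1$ is Catoni's narrow influence function [4]. Given $h>0$, we use the following choices.

- The **smooth estimator** takes $\chi(x)=\psi_\rho(\lambda x)$, with $\rho^2=1+h^2/\sigma^2$ and $\lambda=h/(\rho\sigma^2)$.
- The **vote estimator** takes $\chi(x)=\operatorname{sign}(x)\mathbf 1\{|x|>(1-\eta)h\}$, with $\eta\in(0,1/2]$.

### 2.2. Completing the variance (Completion Algorithm)

Local perturbations of the identity have an oscillating variance, so they do not belong to $\mathcal M_\theta$. The next algorithm supplies the missing variance without using the mean of its input. In a lower bound, the added noise therefore reveals nothing about that mean.

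Fix $\eta\in(0,1/20]$ and let $J=[\eta,1-\eta]$.

> **Completion Algorithm.** The inputs are a random $G\in\Gamma$ and its variance function $u$. The variables drawn below are independent of each other and of $G$.
>
> 1. *Auxiliary path.* Draw $U$ uniformly on $(0,1)$. Let $W(t)$ be the $U$-quantile of the $\mathrm{Beta}(t,1-t)$ law, with $W(0)=0$ and $W(1)=1$.
> 2. *Noise near the endpoints.* For $x\in[0,1]$, set $e(\eta x)=e(1-\eta+\eta x)=\sqrt{2V\eta}\,(W(x)-x)$. Set $e=0$ on $J$.
> 3. *Remaining variance.* Let $D=VG(1-G)-(1-V)u-\operatorname{Var}[e]$. Draw a uniform sign $\zeta$ and return $w=G+e+\zeta\sqrt D$.

**Lemma 2.1.** *Assume $V\le\eta^2/16$. Let $G$ be piecewise linear and equal to the identity outside $J$, with*
$$G'\ge\eta,\qquad\|G-\mathrm{id}\|_\infty\le\frac{\eta^2}4,\qquad u(t)\le(1-\eta)Vt(1-t),\qquad\operatorname{Lip}(u)\le\frac{\eta^2\sqrt V}4.$$
*Then the law of $w$ belongs to $\mathcal M_\theta$. Moreover, $\mathbb E[w\mid G]=G$ and $\operatorname{Var}[w(t)\mid G]\le\sigma^2$.*

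### 2.3. Two inputs (Sign and Spike Algorithms)

The first construction hides many independent signs near $t=1/2$, where the permitted variance is largest.

> **Sign Algorithm.** Take $\rho>1$. Set $\sigma_1=(1-\eta)\sigma$, $\ell=8\rho\sigma_1/\eta^2$ and $N=\lfloor2\eta/\ell\rfloor$. Take $\omega\in\{-1,1\}^N$.
>
> 1. Choose $N$ non-overlapping intervals of length $\ell$ in $[\frac12-\eta,\frac12+\eta]$. Let $\Lambda_i$ be the symmetric tent of height one on the $i$th interval.
> 2. Draw independent signs $\xi_i$ with $\mathbb E[\xi_i]=\omega_i\sqrt{1-\rho^{-2}}$.
> 3. Complete $G=\mathrm{id}+\rho\sigma_1\sum_i\xi_i\Lambda_i$.

The second construction spends almost all the variance on a rare large excursion.

> **Spike Algorithm.** Take a height $y>0$ and a probability $\pi$. Let $f$ rise linearly from $0$ to $y$ on $[0,\eta y]$, return to $0$ with slope $-(1-\eta)$, and vanish elsewhere.
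>
> 1. With probability $\pi$, draw $T$ with density $6t(1-t)$ on $[0,1]$.
> 2. If $T$ was drawn and lies in $[2\eta,1-2\eta]$, set $G=\mathrm{id}+f(\cdot-T)$. Otherwise set $G=\mathrm{id}$.
> 3. Complete $G$.

The hypotheses of Lemma 2.1 are checked in Appendices B and C for the parameters we use.

## 3. Accuracy of estimators of the mean

Define
$$r_{m,\theta}=\sigma\sqrt{\theta^{1/(2k+1)}-1}.$$

**Theorem 3.1.** *Fix $\alpha\in(0,1/2)$.*

*(i) As $\min(m,\theta)\to\infty$, we have $R^*_{m,\theta}/r_{m,\theta}\to1$.*

*(ii) There are $c,C,\theta_0>0$, depending only on $\alpha$, such that $c\,r_{m,\theta}\le R^*_{m,\theta}\le C\,r_{m,\theta}$ for all $m\ge1$ and $\theta\ge\theta_0$.*

For a fixed number of curves, the rate is $\theta^{-k/(2k+1)}$. It is $\theta^{-1/3}$ for one or two curves, $\theta^{-2/5}$ for three or four, and so on. When $m\gg\log\theta$, the radius is equivalent to $\frac12\sqrt{\log\theta/(m\theta)}$. The loss against $(m\theta)^{-1/2}$ thus persists however large $m$ is, but it does not grow with $m$.

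We now turn to the estimator of [7]. Let $\alpha_m=1-(1-\alpha)^{1/m}$, so that $\alpha\le m\alpha_m\le-\log(1-\alpha)$. Set
$$s_{m,\theta}=\frac1m\Big(\frac V{2\alpha_m}\Big)^{1/3},\qquad g_{m,\theta}=\sigma\sqrt{\frac Lm}.$$

**Theorem 3.2.** *Fix $\alpha\in(0,1/2)$. As $\theta\to\infty$, uniformly in $m\ge1$,*
$$(1-o(1))\max(s_{m,\theta},g_{m,\theta})\le R(\bar w)\le(1+o(1))(s_{m,\theta}+g_{m,\theta}).$$

The ratio $s_{m,\theta}/g_{m,\theta}$ has order $(\theta/(mL^3))^{1/6}$, which locates the transition.

**Corollary 3.3.** *Let $\theta\to\infty$.*

*(i) If $m\log^3\theta/\theta\to\infty$, then $R(\bar w)\sim R^*_{m,\theta}\sim g_{m,\theta}$.*

*(ii) If $m\log^3\theta/\theta\to0$, then $R(\bar w)\sim s_{m,\theta}$. If also $m\ge3$, then $R(\bar w)/R^*_{m,\theta}\to\infty$.*

For the last assertion, note that $r_{m,\theta}\asymp g_{m,\theta}$ when $m\ge L$. When $3\le m\le L$, we have $r_{m,\theta}\le\theta^{-2/5}$, while $s_{m,\theta}\gtrsim\theta^{-1/3}L^{-2/3}$.

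Our upper bounds use only $\operatorname{Var}[w]\le V\varphi(1-\varphi)$, and our lower bounds use laws satisfying (1) exactly. Both theorems therefore also hold for the larger model defined by this inequality.

## 4. Application to confidence bands

We recall the band of [7, Section 4.3]. Let $\hat v$ be the unbiased pointwise sample variance, and set
$$z=\frac{\int_{0.2}^{0.8}\hat v}{\int_{0.2}^{0.8}\bar w(1-\bar w)}-\frac1n,\qquad\hat\theta=|z^{-1}-1|.$$
One simulates $B$ averages of $m$ paths of the CDF Algorithm with parameters $(n,\hat\theta,\bar w,p)$; this algorithm is recalled in Appendix D. The half-width $\hat h$ is the empirical $(1-\alpha)$-quantile of their sup-norm distances to $\bar w$.

**Proposition 4.1.** *Fix $\alpha$, $B$ and $p$. As $\theta\to\infty$, uniformly in $m\ge2$ and $n\ge\max(m,\theta)$,*
$$\inf_{P\in\mathcal M_\theta}P\big(\|\bar w-\varphi\|_\infty\le\hat h\big)\longrightarrow0.$$

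This does not contradict [7], where the data are assumed to follow the CDF Algorithm. It shows that the assumption cannot be weakened to (1), even if the variance function is fitted perfectly.

When $\theta$ is known, the smooth estimator gives a band valid in finite samples.

**Proposition 4.2.** *For all $\theta,h>0$, all integers $m,N\ge1$ and all $P\in\mathcal M_\theta$, the smooth estimator satisfies*
$$P\Big(\|\hat\varphi-\varphi\|_\infty>h+\frac1N\Big)\le2(N-1)\big(1+4(1+\theta)h^2\big)^{-m/2}.$$

For $m=30$, $\theta=350$, $N=1000$ and $h=0.0271$, the right side is below $0.05$. The resulting half-width is $0.0281$. The Brownian-bridge approximation for the Dirichlet process gives $1.36/\sqrt{m(1+\theta)}\approx0.013$. At these values, a little more than twice that width is enough to cover all of $\mathcal M_\theta$.

## 5. Conclusion and perspectives

For independent curves and large $\theta$, we have determined the uniform accuracy that the moment conditions (1) permit. The empirical mean is asymptotically optimal when $m\gg\theta/\log^3\theta$, and loses an unbounded factor when $3\le m\ll\theta/\log^3\theta$.

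Two constants remain undetermined: that of $R^*_{m,\theta}$ for bounded $m$, and that of $R(\bar w)$ for $m\asymp\theta/\log^3\theta$. Our optimal estimators use $\theta$, and the lower bounds apply a fortiori when it is unknown. Dependent curves are not treated.

## Appendix A. Auxiliary lemmas

Below, $\|\cdot\|_2$ is the $L^2$ norm of a random variable, and $C$ denotes an absolute constant.

For $\gamma,\varphi\in\Gamma$ and $I=[a,b]$, monotonicity gives
$$\sup_I|\gamma-\varphi|\le\max_{t\in\{a,b\}}|\gamma(t)-\varphi(t)|+\varphi(b)-\varphi(a).\tag{3}$$
We call $\varphi(b)-\varphi(a)$ the $\varphi$-length of $I$. Applying (3) between the points $\varphi^{-1}(i/N)$, we obtain, for any $\Gamma$-valued estimator,
$$P\big(\|\hat\varphi-\varphi\|_\infty>h+1/N\big)\le(N-1)\sup_tP\big(|\hat\varphi(t)-\varphi(t)|>h\big).\tag{4}$$

### A.1. Proof of Lemma 2.1

The laws $\mathrm{Beta}(t,1-t)$ have a strictly monotone likelihood ratio in $t$. They depend weakly continuously on $t$, with limits $\delta_0$ and $\delta_1$, and their quantile functions are continuous on $(0,1)$. Hence $W\in\Gamma$, with mean $t$ and variance $t(1-t)/2$.

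*End intervals.* On $[0,\eta]$, we have $\operatorname{Var}[e(t)]=Vt(1-t/\eta)$, so $D(t)=V(\eta^{-1}-1)t^2$. On $[1-\eta,1]$, the same formula holds with $1-t$ in place of $t$. Put $\kappa=\sqrt{2V/\eta}<1/2$. On each end interval, $e+\kappa\,\mathrm{id}$ is nondecreasing and $\sqrt D$ is $\kappa$-Lipschitz. Thus $w$ is strictly increasing there.

*Middle interval.* On $J$,
$$D(t)\ge V\big(\eta t(1-t)-\eta^2/4\big)\ge V\eta^2/4.$$
Consequently, almost everywhere on $J$,
$$|(\sqrt D)'|\le\frac{VG'+|u'|}{\eta\sqrt V}\le\frac{G'}4+\frac\eta4\le\frac{G'}2.$$
So $w$ is strictly increasing on $J$ too. It is continuous and fixes $0$ and $1$, whence $w\in\Gamma$.

*Moments.* By construction, $\mathbb E[w\mid G]=G$ and
$$\operatorname{Var}[w\mid G]=VG(1-G)-(1-V)u\le\sigma^2.$$
With $\varphi=\mathbb E[G]$, we have $\mathbb E[G(1-G)]=\varphi(1-\varphi)-u$. Therefore
$$\operatorname{Var}[w]=u+V\big(\varphi(1-\varphi)-u\big)-(1-V)u=V\varphi(1-\varphi).\qquad\square$$

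### A.2. Pointwise deviations

**Lemma A.1.** *We have $e^{\psi_\rho}\le q_\rho$, where $q_\rho(y)=(1+(\rho+y)^2)/(2\rho)$. The smooth estimator satisfies*
$$P(|\hat\varphi(t)-\varphi(t)|>h)\le2\rho^{-m}.$$

*Proof.* The number $(1+i(\rho+y))(1+i(\rho-y))$ has imaginary part $2\rho$. Taking its squared modulus gives $q_\rho(y)q_\rho(-y)\ge1$. The function $q_\rho$ has its minimum at $-\rho$, and $q_\rho(0)\ge1$. For $y\ge0$ and $y'=\min(y,\rho)$, it follows that
$$e^{\psi_\rho(y)}=\max\{1,1/q_\rho(-y')\}\le q_\rho(y),\qquad e^{\psi_\rho(-y)}=\min\{1,q_\rho(-y')\}\le q_\rho(-y).$$

For the smooth estimator, $\lambda^2\sigma^2=1-\rho^{-2}$ and $\rho-\lambda h=\rho^{-1}$. Hence
$$\mathbb E\,q_\rho(\lambda(X(t)-h))\le\frac{1+\lambda^2\sigma^2+(\rho-\lambda h)^2}{2\rho}=\frac1\rho.$$
Markov's inequality and (2) bound each tail by $\rho^{-m}$. $\square$

Proposition 4.2 follows from this lemma and (4).

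**Lemma A.2.** *If $h\ge\sigma/\eta^3$, the vote estimator satisfies*
$$P(|\hat\varphi(t)-\varphi(t)|>h)\le2\Big(1+\frac m{\eta^2}\Big)\Big(\frac{(1+2\eta)\sigma}h\Big)^{2k}.$$

*Proof.* Let $Y_j=1+\chi(X_j(t)-h)\in\{0,1,2\}$. Set $x=\sigma/((2-\eta)h)\le1$ and $p_1=\sigma^2/(\eta h)^2$. Chebyshev's inequality gives $P(Y_j=2)\le x^2$ and $P(Y_j=1)\le p_1$. Thus $\mathbb E[x^{1-Y_j}]\le2x+p_1$, and for $0\le l\le m$,
$$P(Y_1+\dots+Y_l\ge l)\le(2x+p_1)^l.$$
By (2), we must bound $P(\sum_{j\le m}Y_j\ge m)$. For even $m$, the display gives $(2x+p_1)^{2k}$.

For $m=2k-1$, there are two possibilities. Either at least $k$ variables equal $2$, or some variable equals $1$ and the others sum to at least $m-1$. Since $p_1\le(2x)^2/\eta^2$, the probability is at most
$$(2x)^{2k}+mp_1(2x+p_1)^{2k-2}\le(1+m/\eta^2)(2x+p_1)^{2k}.$$
Finally, $2x\le(1+\eta)\sigma/h$ and $p_1\le\eta\sigma/h$. The other tail is symmetric. $\square$

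### A.3. Oscillations

We use two published inequalities. Let $F_1,\dots,F_m$ be i.i.d. copies of a continuous process $F$ on a compact interval, with $|F|\le M$ and $\|F(t)\|_2<\delta$. Put
$$\mathcal Z=\sup_t\Big|\sum_j\big(F_j(t)-\mathbb EF(t)\big)\Big|.$$
Let $N_{[\,]}(\varepsilon)$ be the $L^2$ bracketing number of $\{F(t)\}$, and let $\mathcal J=\int_0^\delta\sqrt{1+\log N_{[\,]}(\varepsilon)}\,d\varepsilon$. By [10, Lemma 3.4.2],
$$\mathbb E\mathcal Z\le C\big(\sqrt m\,\mathcal J+M\mathcal J^2/\delta^2\big).\tag{5}$$
Bousquet's inequality [3], combined with $(1+x)\log(1+x)-x\ge\frac x2\log(1+x)$, gives
$$P(\mathcal Z\ge\mathbb E\mathcal Z+x)\le\exp\Big\{-\frac x{4M}\log\Big(1+\frac{2Mx}{m\delta^2+4M\,\mathbb E\mathcal Z}\Big)\Big\}.\tag{6}$$

Say that $F$ is *$a$-controlled* on an interval if there is a continuous nondecreasing process $A$ such that $|F(t)-F(s)|\le A(t)-A(s)$ for $s\le t$, and the total increment of $A$ has $L^2$ norm at most $a$.

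**Lemma A.3.** *(i) If $F$ is $a$-controlled on $I$, then $I$ splits into at most $1+a^2/\varepsilon^2$ deterministic intervals on which $F$ is $\varepsilon$-controlled.*

*(ii) Suppose the domain of $F$ is a union of $N_0$ intervals on which $F$ is $a$-controlled. If $|F|\le M$ and $\|F(t)\|_2\le a$ for all $t$, then, with $H=1+\log N_0$,*
$$\mathbb E\mathcal Z\le C\big(a\sqrt{mH}+MH\big).$$

*Proof.* Cut $I$ successively where the increment of $A$ since the previous cut has $L^2$ norm $\varepsilon$. This norm is continuous by dominated convergence. The increments are nonnegative, so the sum of their squares is at most the square of their sum. Taking expectations shows that there are at most $a^2/\varepsilon^2$ complete steps. This proves (i).

On a resulting interval $[s,t]$, the process lies in the bracket $F(s)\pm(A(t)-A(s))$. Hence $N_{[\,]}(\varepsilon)\le N_0(1+Ca^2/\varepsilon^2)$. Apply (5) with $\delta=2a$ to obtain (ii). $\square$

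The next lemma shows that a grid of about $\sqrt\theta$ points suffices, whatever the value of $m$. For a function $\chi$, write
$$Z_\chi(t)=\sum_j\big(\chi(X_j(t))-\mathbb E\chi(X(t))\big).$$

**Lemma A.4.** *For $\theta\ge3$ and $P\in\mathcal M_\theta$, there is a partition of $[0,1]$ into at most $CL^2\sqrt\theta$ intervals with the following properties. If $t^-$ is the left endpoint of the interval containing $t$, then $\|X(t)-X(t^-)\|_2\le\sigma/L$. For each fixed $\varepsilon>0$,*
$$P\Big(\sup_t|Z_\chi(t)-Z_\chi(t^-)|>\varepsilon S\sqrt L\Big)\to0\qquad\text{as }\theta\to\infty,$$
*uniformly in $m$, in $P$, and in 1-Lipschitz functions $\chi$ with $|\chi|\le S/\sqrt L$.*

*Proof.* Split $[0,1]$ into $\lceil1/\sigma\rceil$ intervals of $\varphi$-length at most $\sigma$. On each of them, $X$ is $4\sigma$-controlled by $A=w+\varphi=X+2\varphi$. By Lemma A.3(i), each splits into at most $1+16L^2$ intervals on which $X$ is $(\sigma/L)$-controlled. This is the partition.

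On one such interval, take $F(t)=\chi(X(t))-\chi(X(t^-))$, $M=2S/\sqrt L$ and $\delta=2\sigma/L$. Lemma A.3(ii) gives $\mathbb E\mathcal Z\le CS/\sqrt L$. For large $\theta$, inequality (6) with $x=\varepsilon S\sqrt L/2$ then gives
$$P(\mathcal Z>\varepsilon S\sqrt L)\le\exp\Big\{-\frac{\varepsilon L}{16}\log\Big(1+\frac{\varepsilon L}C\Big)\Big\}\le\frac1\theta.$$
A union bound over the partition completes the proof. $\square$

## Appendix B. Proof of Theorem 3.1

### B.1. Lower bound

**Lemma B.1.** *Fix $\eta\in(0,1/20]$ and put $K=\min(k,L)$. Let $\theta$ exceed a constant depending only on $\eta$, and let $1<\rho\le\theta^{1/(4k+2)}$. For every estimator, the Sign Algorithm produces some law $P_\omega\in\mathcal M_\theta$ such that*
$$P_\omega\Big(\|\hat\varphi-\varphi\|_\infty<(1-\eta)\sigma\sqrt{\rho^2-1}\Big)\le\exp\Big(-\frac{\eta^3\sqrt\theta}{32\sqrt K\,\rho^{2k+1}}\Big).$$

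*Proof. Step 1: admissibility.* The variance of $G$ is $u=\sigma_1^2\sum_i\Lambda_i^2$, which does not depend on $\omega$. On its support,
$$(1-\eta)Vt(1-t)\ge(1-\eta)(1-4\eta^2)\sigma^2\ge\sigma_1^2.$$
We also have
$$\operatorname{Lip}(u)\le\frac{4\sigma_1^2}\ell\le\frac{\eta^2\sqrt V}4,\qquad G'\ge1-\frac{\eta^2}4,\qquad\|G-\mathrm{id}\|_\infty\le\rho\sigma\le\theta^{-1/3}.$$
So Lemma 2.1 applies for large $\theta$. For such $\theta$, moreover, $N\ge\eta/\ell\ge\eta^3\sqrt\theta/(4\rho)$.

*Step 2: reduction to signs.* At the centre $t_i$ of the $i$th tent,
$$\varphi(t_i)=t_i+\omega_i\sigma_1\sqrt{\rho^2-1}.$$
On the event in the lemma, the signs of $\hat\varphi(t_i)-t_i$ therefore recover $\omega$.

Give $\omega$ the uniform prior. The observed curves are obtained from the $mN$ signs $\xi_{ij}$ by a randomization that does not depend on $\omega$. Given these signs, the coordinates of $\omega$ are independent. The probability of recovering $\omega$ is thus at most $(1-\varepsilon_m)^N\le e^{-N\varepsilon_m}$, where $\varepsilon_m$ is the Bayes error for one coordinate from $m$ observations.

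*Step 3: error for one sign.* The Bayes rule is majority vote. Put $a=\sqrt{1-\rho^{-2}}$. Conditioning on the first $2k-1$ votes shows that $\varepsilon_{2k}=\varepsilon_{2k-1}$. The beta integral for binomial tails then gives
$$\varepsilon_m=P\Big(\mathrm{Bin}\big(2k-1,\tfrac{1-a}2\big)\ge k\Big)=c_k\int_0^{\rho^{-2}}\frac{x^{k-1}}{2\sqrt{1-x}}\,dx,\qquad c_k=\frac k{4^k}\binom{2k}k\ge\frac{\sqrt k}2.$$
Restrict the integral to $x\ge2^{-1/k}\rho^{-2}$. On this range,
$$1-x\le\min(1,-\log x)\le\min\Big(1,\frac{1+L/2}k\Big)\le\frac Kk,$$
and $\int x^{k-1}dx=\rho^{-2k}/(2k)$. Hence $\varepsilon_m\ge\rho^{-2k}/(8\sqrt K)$. Combining this with the bound on $N$ proves the lemma. $\square$

Choose $\rho^{2k+1}=\eta^3\sqrt\theta/(32\sqrt K)$, which is allowed for large $\theta$. The probability in Lemma B.1 is then at most $e^{-1}<1-\alpha$. Thus
$$R^*_{m,\theta}\ge(1-\eta)\sigma\sqrt{\rho^2-1}.$$
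Write $\log\rho^2=x-d$, where
$$x=\frac L{2k+1},\qquad d=\frac{\log K+2\log(32/\eta^3)}{2k+1}.$$
Concavity of $x\mapsto1-e^{-x}$ gives
$$\frac{e^{x-d}-1}{e^x-1}\ge e^{-d}\Big(1-\frac dx\Big).$$
As $\theta\to\infty$, we have $d/x\to0$ uniformly in $m$. Also, $d$ is bounded, and it tends to zero when $m\to\infty$. Since $\eta$ is arbitrary, both lower bounds follow.

### B.2. Upper bound

It suffices to consider sequences along which $\theta\to\infty$, the ratio $L/k$ tends to some $c\in[0,\infty]$, and $m$ is either constant or tends to infinity. Fix a small $\eta>0$.

**Case $c=\infty$.** Here $r_{m,\theta}\sim r_0:=\sigma\theta^{1/(4k+2)}$ and $r_0/\sigma\to\infty$. Use the vote estimator with $h=Ar_0$, where $A\ge1$, and take $N=\lceil1/(\eta h)\rceil$. We have $(\sigma/r_0)^{2k+1}=\theta^{-1/2}\le3\sigma$. Lemma A.2 and (4) therefore give
$$P\big(\|\hat\varphi-\varphi\|_\infty>(1+\eta)h\big)\le\frac6\eta\Big(1+\frac m{\eta^2}\Big)\frac{(1+2\eta)^{2k}}{A^{2k+1}}.$$
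If $m\to\infty$, this tends to zero for $A=1+3\eta$. If $m$ is constant, it is below $\alpha$ for a large constant $A$.

**Case $0<c<\infty$.** Use the smooth estimator with $h=(1+\eta)r_{m,\theta}\asymp\sigma$. Then
$$\rho^2\to1+(1+\eta)^2(e^{c/2}-1)>e^{c/2}.$$
Hence, eventually, $\rho^{-m}\le\theta^{-1/2-\varepsilon}$ for some $\varepsilon>0$. By Proposition 4.2, the probability of an error above $(1+\eta)h$ is at most $2\rho^{-m}/(\eta h)$, which tends to zero.

**Case $c=0$.** Here $r_{m,\theta}\sim g_{m,\theta}$. Take $\lambda=\sqrt L/S$ and $h=(1+\eta)g_{m,\theta}$, and use the influence function $x\mapsto\psi_1(\lambda x)$. Set
$$Y_j(t)=\lambda(X_j(t)-h),\qquad\Psi(t)=\sum_j\psi_1(Y_j(t)).$$
Since $e^{\psi_1(y)}\le1+y+y^2/2$,
$$\log\mathbb Ee^{\Psi(t)}\le-m\lambda h+\tfrac12m\lambda^2(\sigma^2+h^2)=-\big(\tfrac12+\eta+o(1)\big)L.$$
By Markov's inequality and a union bound, $\Psi\le-\eta L/2$ at all grid points of Lemma A.4, with probability tending to one.

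Apply that lemma to $\chi(x)=\lambda^{-1}\psi_1(\lambda(x-h))$ with $\varepsilon=\eta/4$. With probability tending to one, $\Psi-\mathbb E\Psi$ changes by at most $\eta L/4$ between $t^-$ and $t$, simultaneously for all $t$.

It remains to compare expectations. We have $|\psi_1'(y)-1|\le|y|$, and $\mathbb E[Y_1(t)]$ does not depend on $t$. Therefore
$$|\mathbb E\Psi(t)-\mathbb E\Psi(t^-)|\le m\,\mathbb E\big[(|Y_1(t)|+|Y_1(t^-)|)\,|Y_1(t)-Y_1(t^-)|\big]\le2m\lambda^2\sqrt{\sigma^2+h^2}\,\frac\sigma L=O(1).$$
Thus $\sup_t\Psi(t)<0$ with probability tending to one. By (2), $\hat\varphi-\varphi\le h$ everywhere on this event. The lower deviation is handled in the same way.

All the estimates are uniform in $P$. Letting $\eta\downarrow0$ proves (i). Together with the case of constant $m$, this also proves (ii). $\square$

## Appendix C. Proof of Theorem 3.2

Write $s=s_{m,\theta}$ and $g=g_{m,\theta}$. Then $ms\asymp S^{2/3}$ and $mg=S\sqrt L$.

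### C.1. Upper bound

Fix $\varepsilon>0$. All limits below are uniform in $m$ and $P$.

*Step 1: the largest excursion.* Suppose $X(t_0)=x>0$. Then $1-\varphi(t_0)\ge x$, and $X(t)\ge x-(\varphi(t)-\varphi(t_0))$ for $t\ge t_0$. Hence $\int X^2d\varphi\ge x^3/3$. Negative values are treated symmetrically, so
$$\mathbb E\|X\|_\infty^3\le3V\int\varphi(1-\varphi)\,d\varphi=\frac V2.$$
Put $\nu=(1+\varepsilon)^{-3}$. Markov's inequality and the bound $1-\nu x\ge(1-x)^\nu$ give
$$P\Big(\max_j\|X_j\|_\infty>(1+\varepsilon)ms\Big)\le1-(1-\nu\alpha_m)^m\le1-(1-\alpha)^\nu<\alpha.\tag{7}$$

*Step 2: decomposition.* Let $[x]_a$ denote $x$ clipped to $[-a,a]$. Set $\tau=S/L$ and $b=S^{3/4}+SL^{1/4}$, and define
$$\chi_1(x)=[x]_\tau,\qquad\chi_2(x)=[x]_b-[x]_\tau,\qquad\chi_3(x)=x-[x]_b.$$
Then $m(\bar w-\varphi)=Z_{\chi_1}+Z_{\chi_2}+Z_{\chi_3}$.

*Step 3: small values.* For fixed $t$, Bernstein's inequality gives
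$$P\big(|Z_{\chi_1}(t)|>(1+\varepsilon)S\sqrt L\big)\le2\exp\Big(-\frac{(1+\varepsilon)^2L}{2+O(L^{-1/2})}\Big).$$
By a union bound and Lemma A.4, $\|Z_{\chi_1}\|_\infty\le(1+2\varepsilon)mg$ with probability tending to one.

*Step 4: intermediate values.* Split $[0,1]$ into $\lceil2/\tau\rceil$ intervals of $\varphi$-length at most $\tau/2$. On one of them, let $Q$ be the larger of the two endpoint values of $|X|$, so that $\mathbb E[Q^2]\le2\sigma^2$.

If $Q\le\tau/2$, then $\chi_2(X)$ vanishes on the interval, by (3). Thus $\chi_2(X)$ is controlled by $(w+\varphi)\mathbf 1\{Q>\tau/2\}$. The increment of this process is at most $(2Q+\tau)\mathbf 1\{Q>\tau/2\}\le4Q$. Lemma A.3(ii), with $a=6\sigma$ and $M=b\ge S$, yields
$$\mathbb E\|Z_{\chi_2}\|_\infty\le Cb\big(1+\log_+(L/S)\big).$$

This bound is $o(S^{2/3}+S\sqrt L)$. Indeed, if $S\le L^{-4}$, it is $O(S^{3/4}\log(1/S))$. If $S>L^{-4}$, it is $O(b\log L)$, and we use
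$$S^{3/4}=L^{-1/8}(S^{2/3})^{3/4}(S\sqrt L)^{1/4}\le L^{-1/8}(S^{2/3}+S\sqrt L).$$
Hence $\|Z_{\chi_2}\|_\infty=o_P(m(s+g))$.

*Step 5: large values.* If $b\ge1$, then $Z_{\chi_3}=0$. Otherwise, split $[0,1]$ into at most $3/b$ intervals of $\varphi$-length at most $b/2$. On each interval, (3) and Chebyshev's inequality give $P(\sup|X|>b)\le8\sigma^2/b^2$.

The probability that two of the $|X_j|$ exceed $b$ on a common interval is therefore at most $96S^4/b^5$. This is at most $96L^{-1/4}$, because $b^5\ge S^3\cdot SL^{1/4}$. Also, $m|\mathbb E\chi_3(X(t))|\le S^2/b\le S$. So, with probability tending to one,
$$\|Z_{\chi_3}\|_\infty\le\max_j\|X_j\|_\infty+S.$$

Combining Steps 3–5 with (7) gives $R(\bar w)\le(1+3\varepsilon)(s+g)$ for large $\theta$.

### C.2. Lower bound

We again argue along sequences. If $g\ge s$, then $m\gtrsim\theta/L^3$, and Theorem 3.1 gives $R(\bar w)\ge R^*_{m,\theta}\sim g$.

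Suppose instead that $s>g$, so that $m=o(\theta)$. Run the Spike Algorithm with
$$\pi=(1+4\eta)\alpha_m<1,\qquad2\pi y^3=(1-4\eta)V.$$
Then
$$y=\Big(\frac{1-4\eta}{1+4\eta}\Big)^{1/3}ms\asymp(m/\theta)^{1/3}\to0.$$

*Admissibility.* Put $H=G-\mathrm{id}$, so $0\le H\le y$. The conditions of Lemma 2.1 on the paths of $G$ hold for small $y$. The support of $f$ has length at most $2y$, and $\int f^2\le(1+3\eta)y^3/3$. Uniformly on $J$, and for large $\theta$,
$$u(t)\le\mathbb E[H(t)^2]\le(1+o(1))\,2\pi y^3(1+3\eta)\,t(1-t)\le(1-\eta)Vt(1-t).$$
Outside $J$, $u=0$. The density of $T$ is at most $3/2$, and $f$ has total variation $2y$. Hence
$$|u(t)-u(t')|\le4y\,\mathbb E|H(t)-H(t')|\le12\pi y^2|t-t'|.$$
Since $\pi y^2=O(V/y)=O(V^{2/3})=o(\sqrt V)$, Lemma 2.1 applies.

*Error.* Each curve has a spike with probability at least $(1-24\eta^2)\pi\ge(1+\eta)\alpha_m$. So at least one of the $m$ curves has a spike with probability at least $1-(1-\alpha)^{1+\eta}>\alpha$.

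On that event, let $t_*$ be the peak of the spike of the first such curve. It depends only on $G_1,\dots,G_m$, and $\sum_jH_j(t_*)\ge y$. Moreover,
$$m\|\varphi-\mathrm{id}\|_\infty\le\tfrac32m\pi\int f=O(y^2).$$
Given the $G_j$, the sum $\sum_j(w_j-G_j)(t_*)$ is centred, with variance at most $S^2=o(y^2)$. It follows that, for large $\theta$,
$$P\big(m\|\bar w-\varphi\|_\infty>(1-\eta)y\big)>\alpha.$$
Letting $\eta\downarrow0$ completes the proof. $\square$

## Appendix D. Proof of Proposition 4.1

*Step 1: fluctuations of the CDF Algorithm.* With parameters $(n,\vartheta,\gamma,p)$, this algorithm draws uniform order statistics $U_1^*,\dots,U_n^*$ and, independently, a vector $\beta\sim\mathrm{Dirichlet}(\vartheta/n,\dots,\vartheta/n)$. We use equal weights if $\vartheta=\infty$. Let $\tilde\beta_i=\beta_1+\dots+\beta_i$, with value $0$ for $i\le0$ and $1$ for $i\ge n$. The path $w^{\rm CDF}$ linearly interpolates $(0,0)$, the points $(\gamma^{-1}(U_i^*),\tilde\beta_i-p\beta_i)$, and $(1,1)$.

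If exactly $j$ of the uniforms are at most $\gamma(t)$, then $\tilde\beta_{j-1}\le w^{\rm CDF}(t)\le\tilde\beta_{j+1}$. Shifting the weights cyclically by one place in either direction gives
$$F^--\beta_n\le w^{\rm CDF}\le F^++\beta_1.$$
By exchangeability, each of $F^\pm$ has the law of $\sum_i\beta_i\mathbf 1\{U_i\le\gamma(\cdot)\}$, with unsorted i.i.d. uniforms $U_i$.

For deterministic weights $c_i$, symmetrization and Doob's inequality give
$$\mathbb E\sup_x\Big|\sum_ic_i(\mathbf 1\{U_i\le x\}-x)\Big|\le4\Big(\sum_ic_i^2\Big)^{1/2}.$$
Also, $\mathbb E\sum_i\beta_i^2\le1/n+1/(1+\vartheta)$. The average of $m$ independent paths therefore satisfies
$$\mathbb E\|\bar w^{\rm CDF}-\gamma\|_\infty\le\frac8{\sqrt m}\Big(\frac1n+\frac1{1+\vartheta}\Big)^{1/2}+\frac2n.\tag{8}$$

*Step 2: width of the band.* Consider the laws of the Sign Algorithm with $\eta=1/20$ and $\rho^{2k+1}=\sqrt\theta/L$. For these laws, $\|\varphi-\mathrm{id}\|_\infty\to0$ and $\mathbb E\int|\bar w-\varphi|\le\sigma$. So the denominator in $z$ is bounded away from zero with probability tending to one. The numerator has expectation at most $\sigma^2$.

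Since $n\ge\theta$, we obtain $1/(1+\hat\theta)\le|z|=O_P(1/\theta)$. Apply (8) conditionally on the data. As $B$ is fixed and $n\ge\max(m,\theta)$, this gives $\hat h=O_P((m\theta)^{-1/2})$, uniformly in $\omega$, $m$ and $n$.

*Step 3: true error.* We have $\rho^2-1\ge\log\rho^2\ge(L-2\log L)/(3m)$. Lemma B.1 therefore provides absolute constants $c,c'>0$ and, for large $\theta$, some $\omega$ such that
$$P_\omega\Big(\|\bar w-\varphi\|_\infty<c\sqrt{\frac L{m\theta}}\Big)\le e^{-c'\sqrt L}.$$
Together with Step 2, this shows that the coverage under $P_\omega$ tends to zero. $\square$
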